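# The Cost of Memory in LTI-Poisson Channels at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LTI-Poisson channel models diffusion based molecular communication by a linear filter followed by a Poisson channel. A normalized filter is known not to increase capacity. This paper determines how much capacity a fixed filter removes at low SNR, under a peak constraint with bounded peak-to-average ratio. For short-tailed delays the loss is of order $\mathrm{SNR}^{3/2}$, and under strong background noise its constant is set by the Gini mean difference of the delay. For power law tails of index $\beta\in(0,1)$, the loss is given by a variational problem, which is solved explicitly. In particular, free diffusion in one or three dimensions costs an explicit multiple of $\mathrm{SNR}^{4/3}$ under strong background noise. In each case the upper and lower bounds agree, including the constant. They are attained by on-off keying with a random clock phase and, for power law tails, random symbol durations. The same expansions hold for binary-input Gaussian channels with such filters.

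## I. Introduction

A molecule released into a fluid reaches the receiver after a random delay, so molecular links suffer from intersymbol interference (ISI). Arjmandi, Aminian, Gohari, Nasiri Kenari and Mitra [1] studied such links through the LTI-Poisson model. They gave a computable characterization of the capacity for finite memory and showed that further filtering never increases it. For the memoryless channel, they derived a symmetrized Kullback-Leibler (KL) upper bound aimed at low SNR. See [2] for a survey, and [3] for the transmission of a single bit over the same channel.

The last two results of [1] combine into a low SNR bound that holds for every filter but does not depend on the filter. We therefore ask how much the memory costs at low SNR, and which feature of the delay distribution sets the cost. The transmitter can avoid ISI by switching slowly. A slowly varying input, however, becomes predictable from past outputs and then carries less information. The answer lies in the balance between these two losses.

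Kabanov, Davis and Wyner [4]–[6] found the capacity of the Poisson channel with arbitrarily fast switching. Constraints on the switching times or the spectrum lead to the bounds of [7], [8], and to exact information rates for binary Markov inputs [9]. Refined low power expansions are known for the memoryless channel [10], [11]. For binary-input Gaussian channels with finite ISI, Soriaga, Pfister and Siegel [12] found the first order term of the capacity at low SNR. To our knowledge, the next term has not been determined, either for those channels or for the LTI-Poisson channel.

The idea closest to our converse is due to Shamai and Bar-David [13]. They tightened a Gaussian capacity bound by using the restrictions that a two-level waveform places on its covariance [14]. Here one such restriction, the triangle inequality, turns out to give the exact answer.

The contributions of this paper are as follows. They concern a fixed filter and a bounded peak-to-average ratio.

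- For short-tailed delays, we find the exact asymptotic loss (Theorem 1). One formula covers strong background noise, weak signals with no background noise, and the regimes in between.
- We do the same for power law tails of index $\beta\in(0,1)$ (Theorem 2). When the ratio of peak to background is bounded, the symmetrized KL divergence of [1] appears as an exact coefficient.
- We evaluate the constants (Corollaries 1 and 2) and carry the results over to Gaussian noise, including the binary dicode channel (Theorem 3).

Logarithms are natural, and $h$ is the binary entropy function.

Section II gives the model and Section III the main theorems. Section IV presents the bounds behind them, and Section V gives explicit formulas. The longer proofs are in the appendices.

## II. System Model

Given the inputs, the outputs are independent, with
$$Y_i\sim\mathsf{Poisson}\Big(\lambda_0+\sum_{j=0}^{i-1}p_jX_{i-j}\Big),\qquad i\ge1,$$
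where $\lambda_0\ge0$. Codewords satisfy $0\le X_i\le\mathsf A$ and $\frac1n\sum_{i=1}^nX_i\le\alpha$. The capacity under vanishing average error probability is denoted by $C$. The memory may be infinite.

After rescaling the input, $\sum_jp_j=1$. A pure delay can be removed from the filter, and a support with greatest common divisor $d>1$ merely interleaves $d$ channels. We assume throughout that $p_0>0$ and that the support of $\mathbf p$ has greatest common divisor one. In particular $p_0<1$. Let $J$ be a delay with law $\mathbf p$, and let $\tau_j=\mathbb P(J>j)$.

**Definition 1.** The filter is *short-tailed* if $\sum_jh(\tau_j)<\infty$. It has a *power law tail* if $p_j\sim c\beta j^{-1-\beta}$ for some $c>0$ and $0<\beta<1$, so that $\tau_j\sim cj^{-\beta}$.

The filter is short-tailed whenever $\mathbb EJ^{1+\varepsilon}<\infty$ for some $\varepsilon>0$. This includes finite memory and diffusion with drift. Free diffusion to an absorbing point in one dimension, or to an absorbing sphere in three, gives a Lévy delay [2]. Then $\beta=1/2$ and $c=d/\sqrt{\pi\mathsf Dt_s}$, where $d$ is the distance to the receiver surface, $\mathsf D$ the diffusion coefficient and $t_s$ the slot length.

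We write $U_i=X_i/\mathsf A$ and $S=\mathbf p\star U$. For $u\in[0,1]$, put $\phi(u)=(\lambda_0+\mathsf Au)\log(\lambda_0+\mathsf Au)$ and
$$g(u)=(1-u)\phi(0)+u\phi(1)-\phi(u),\qquad \sigma(u)=g(u)+g(1-u).$$
Let $\theta$ maximize $g$ on $[0,\min(1,\alpha/\mathsf A)]$. Then $C_0=g(\theta)$ is the capacity found in [4]–[6]. Define
$$v=\theta(1-\theta),\qquad m=\lambda_0+\mathsf A\theta,\qquad \rho=\frac{\mathsf A^2v}{m},\qquad \kappa=\frac{\rho}{m}.$$
Thus $\rho$ is the SNR of on-off keying with duty cycle $\theta$.

**Definition 2.** A *low SNR limit* is a sequence of parameters $(\mathsf A,\alpha,\lambda_0)$, with $\mathbf p$ fixed, along which $\mathsf A^2/(\mathsf A+\lambda_0)\to0$, the ratio $\alpha/\mathsf A$ is bounded away from zero, and $\kappa$ tends to a limit $\kappa_0$.

Since $\kappa\le1/\theta$, Lemma 1 below shows that the last condition can always be met by passing to a subsequence. All asymptotic notation refers to a low SNR limit.

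**Lemma 1.** There are constants $c_1,c_2>0$ such that the following hold.

1. The function $g$ is concave, vanishes at $0$ and $1$, and has its maximum in $[1/e,1/2]$. Hence $\theta$ is bounded away from $0$ and $1$, and $\rho\asymp\mathsf A^2/(\mathsf A+\lambda_0)$.
2. We have $-g''\ge2c_1\rho$, $\ g(u)\ge c_1\rho\,u(1-u)$ and $\sigma(u)\le c_2\rho\,h(u)$.
3. As $u\to0$, $\sigma(au)/\sigma(u)\to a$, uniformly in the channel parameters and locally uniformly in $a>0$.

The proof is in Appendix A. Finally, let $\psi(x)=(1+x)\log(1+x)-x$ for $x\ge-1$, extended by $\psi(x)=1$ for $x<-1$. Set
$$\Psi(r)=\psi(\kappa_0r)/\kappa_0^2\quad\text{if }\kappa_0>0,\qquad \Psi(r)=r^2/2\quad\text{if }\kappa_0=0 .$$

## III. Capacity at Low SNR

**Theorem 1.** Let $\mathbf p$ be short-tailed, and put $W=\sum_{j\ge0}\sigma(\tau_j)$ and $b=\int_0^1\Psi(r)\,dr$. In every low SNR limit,
$$C=C_0-(2+o(1))\,\rho\sqrt{b\,vW}.$$
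Here $W\asymp\rho$, so the loss is of order $\rho^{3/2}$.

For a power law tail, let $w(x)=\beta x^{-1-\beta}$ and
$$\Phi(R)=\int_0^\infty\big[w(x)(1-R(x))+\Psi(R(x))\big]\,dx .$$
Let $r_0\in(0,1)$ be the unique solution of
$$\Psi'(r_0)=(1-\beta)\int_0^1y\,\Psi'\big(1-(1-r_0)y\big)\,dy.\tag{1}$$
Define $x_0$ by $w(x_0)=\Psi'(r_0)$, and put
$$R^*(x)=\begin{cases}1-(1-r_0)x/x_0,&0\le x\le x_0,\\ (e^{\kappa_0w(x)}-1)/\kappa_0,&x\ge x_0.\end{cases}\tag{2}$$
The second line is read as $w(x)$ when $\kappa_0=0$.

**Theorem 2.** Let $\mathbf p$ have a power law tail. In every low SNR limit,
$$C=C_0-\big(\Phi(R^*)+o(1)\big)\rho^2T,$$
where $T$ is the solution of
$$v\,\sigma(cT^{-\beta})=\rho^2T,\qquad cT^{-\beta}\le1/2.\tag{3}$$

Achievability for both theorems is proved in Appendix E, and the converses in Appendix F. To treat them together, in the short-tailed case we define
$$T=\Big\lceil\rho^{-1}\sqrt{vW/b}\,\Big\rceil,\qquad R^*(x)=(1-x)_+ .$$
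Theorem 1 then says that $C_0-C\sim2b\rho^2T$. Appendix A shows that in both cases $T$ is well defined for small $\rho$, and
$$T\to\infty,\qquad\rho T\to0.\tag{4}$$
The codes use on-off keying with correlation coefficient $R^*(t/T)$ at lag $t$.

**Remark 1.** The memoryless channel has capacity $C_0-O(\rho^2)$, by (5) and Lemma 2 below with $L=1$. By (4), the losses in Theorems 1 and 2 are therefore also the losses relative to the memoryless channel.

**Remark 2.** Suppose that $\mathsf A/\lambda_0$ is bounded. Then $|\sigma''|=O(\rho)$, so $v\sigma(u)\sim D_{\mathsf{sym}}u$ as $u\to0$, where
$$D_{\mathsf{sym}}=v\sigma'(0)=v\mathsf A\log(1+\mathsf A/\lambda_0).$$
This is the symmetrized KL divergence of [1, Example 2] for the on-off input. Equation (3) becomes $T\sim(cD_{\mathsf{sym}}/\rho^2)^{1/(1+\beta)}$.

## IV. Bounds on Mutual Information

Let $Q_\vartheta=\mathsf{Poisson}(\lambda_0+\mathsf A\vartheta)$, with $0<\vartheta<1$. Direct computation gives
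$$D(Q_s\|Q_\vartheta)=g(\vartheta)+g'(\vartheta)(s-\vartheta)-g(s).$$
Suppose that the $Y_i\sim Q_{S_i}$ are independent given $S_{1:L}\in[0,1]^L$. Topsøe's identity [15] then yields
$$I(S_{1:L};Y_{1:L})=\sum_{i=1}^L\big[g(\vartheta)+g'(\vartheta)(\mathbb ES_i-\vartheta)-\mathbb Eg(S_i)\big]-D(P_{Y_{1:L}}\|Q_\vartheta^L).\tag{5}$$
The two losses are visible here. The term $\mathbb Eg(S_i)$ charges the filtered signal for leaving the levels $0$ and $1$. The divergence charges the output for being predictable.

The next lemma evaluates the divergence. It is related to the second order expansions of [16], but it allows growing blocks and order-one fluctuations in relative intensity.

**Lemma 2.** Suppose that $L\rho\to0$ and that $S_1,\dots,S_L$ have a common mean $\vartheta$ with $\vartheta-\theta\to0$. Put $r_{ij}=\mathsf{Cov}(S_i,S_j)/(\vartheta(1-\vartheta))$. Then
$$D(P_{Y_{1:L}}\|Q_\vartheta^L)=\frac{\rho^2}{2}\sum_{i,j=1}^L\Psi(r_{ij})+o(L^2\rho^2),$$
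uniformly in the law of $S_{1:L}$.

The following bounds connect (5) to the operational capacity without truncating the filter.

**Lemma 3.** (a) If $C>0$, there is a stationary process $U\in[0,1]^{\mathbb Z}$, with mean $\vartheta\in(0,1)$ and $\vartheta\le\alpha/\mathsf A$, such that for every $L$,
$$C\le g(\vartheta)-\mathbb Eg(S_0)-\tfrac1LD(P_{Y_{1:L}}\|Q_\vartheta^L).$$

(b) Let $U_{1:L}\in\{0,1\}^L$ have $\mathbb EU_i=\theta$ for all $i$. Extend it to $\mathbb Z$ by independent copies, and put $\bar S_i=\mathbb E[S_i|U_{1:L}]$. Then
$$C\ge C_0-\tfrac1L\sum_{i=1}^L\mathbb Eg(\bar S_i)-\tfrac1LD(P_{Y_{1:L}}\|Q_\theta^L).$$

If $R$ is the correlation function of a stationary binary process, then $1-R$ is subadditive. This restriction alone is enough to identify the minimum of $\Phi$.

**Lemma 4.** Equation (1) has a unique solution in $(0,1)$. The function (2) is convex and decreases from $1$ to $0$. Moreover, $\Phi(1-\Gamma)\ge\Phi(R^*)$ for every continuous subadditive $\Gamma:[0,\infty)\to[0,2]$.

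These three lemmas are proved in Appendices B, C and D.

## V. Explicit Formulas

### A. Strong background noise

**Corollary 1.** Fix $\mathsf A,\alpha>0$ and let $\lambda_0\to\infty$. Put $\alpha'=\min(\alpha,\mathsf A/2)$ and $\mathsf{snr}=\alpha'(\mathsf A-\alpha')/\lambda_0$.

If $\mathbf p$ is short-tailed, let $G=\mathbb E|J-J'|$, where $J'$ is an independent copy of $J$. Then
$$C=\frac{\mathsf{snr}}2-\sqrt{\frac G3}\;\mathsf{snr}^{3/2}\,(1+o(1)).\tag{6}$$
If $\mathbf p$ has a power law tail, then
$$C=\frac{\mathsf{snr}}2-\frac{(1+\beta)^2}{4\beta(1+2\beta)}\Big(\frac{2c\beta(2+\beta)}{1-\beta}\Big)^{\frac1{1+\beta}}\mathsf{snr}^{\frac{1+2\beta}{1+\beta}}\,(1+o(1)).\tag{7}$$
For $\beta=1/2$, the loss in (7) is asymptotic to $\frac9{16}(5c)^{2/3}\,\mathsf{snr}^{4/3}$.

*Proof.* Uniformly in $u$, we have $g(u)=\frac{\mathsf A^2}{2\lambda_0}u(1-u)(1+O(1/\lambda_0))$. Hence $C_0=\mathsf{snr}/2+O(\mathsf{snr}^2)$, $\rho\sim\mathsf{snr}$, $\kappa_0=0$ and $v\sigma(u)\sim\mathsf{snr}\,u(1-u)$. Since $b=1/6$ and $G=2\sum_j\tau_j(1-\tau_j)$, Theorem 1 gives (6).

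In Theorem 2, we get $T\sim(c/\mathsf{snr})^{1/(1+\beta)}$, $r_0=(1-\beta)/(4+2\beta)$ and $x_0=(\beta/r_0)^{1/(1+\beta)}$. Integration gives
$$\frac{\Phi(R^*)}{x_0}=\frac{r_0(1-r_0)}{1-\beta}+\frac{r_0}{\beta}-\frac{r_0^2}{2(1+2\beta)}+\frac{1+r_0+r_0^2}6=\frac{(1+\beta)^2}{4\beta(1+2\beta)}.\qquad\blacksquare$$

**Remark 3.** For $\beta=1/2$ and $\kappa_0=0$, the symbol durations (10) used by the code have a simple limit law. Five symbols in six last $T_0=(5c/\mathsf{snr})^{2/3}$ slots. The others are longer by a Pareto factor with tail $y^{-5/2}$, $y\ge1$. The numerical gain from this tail is small: equal durations give at best $\Phi=6^{2/3}/2\approx1.651$, against $\Phi(R^*)\approx1.645$.

The random clock phase matters more. For symbols of length $T$, Lemma 2 charges $\rho^2T/4$ per slot with a fixed clock, and $\rho^2T/6$ with a random phase. The phase is part of the codeword and carries information.

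**Remark 4.** By [1, Theorem 3], replacing $\mathbf p$ with $\mathbf p\star\mathbf q$, for a probability vector $\mathbf q$, cannot increase capacity. If both filters are short-tailed and $\mathbf q$ is not a pure delay, (6) makes this inequality strict for large $\lambda_0$. Indeed $G$ increases strictly, because $\mathbb E|a+Z|\ge|a|$ for symmetric $Z\not\equiv0$, with strict inequality at $a=0$.

### B. No background noise

**Corollary 2.** Let $\lambda_0=0$, $\alpha\ge\mathsf A/e$ and $\mathsf A\to0$. If $\mathbf p$ is short-tailed, then
$$C=\frac{\mathsf A}e-\frac1{e^2}\Big((4e-e^2-1)\sum_{j\ge0}h(\tau_j)\Big)^{1/2}\mathsf A^{3/2}\,(1+o(1)).$$
For a power law tail with $\beta=1/2$, we have $\mathsf A/e-C\asymp\mathsf A^{4/3}\log^{2/3}(1/\mathsf A)$.

*Proof.* Here $\sigma=\mathsf Ah$, $\theta=1/e$, $\rho=\mathsf A(1-1/e)$ and $\kappa_0=e-1$. Thus $b=(4e-e^2-1)/(4(e-1)^3)$. For $\beta=1/2$, (3) gives $T^{3/2}\asymp\mathsf A^{-1}\log(1/\mathsf A)$. Substitute in Theorems 1 and 2. $\blacksquare$

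### C. Gaussian noise

**Theorem 3.** Consider $Y_i=\sqrt{\mathsf{snr}}\sum_jp_jX_{i-j}+N_i$, with i.i.d. standard Gaussian noise and with either $X_i\in\{\pm1\}$ or $X_i\in[-1,1]$. Let $\mathbf p$ be a probability vector as in Section II. As $\mathsf{snr}\to0$, the capacity satisfies (6) if $\mathbf p$ is short-tailed, and (7) if it has a power law tail.

The proof is in Appendix G. Alternating the signs of inputs and outputs reduces the dicode channel $Y_i=\sqrt{\mathsf{snr}}\,(X_i-X_{i-1})/2+N_i$ to $\mathbf p=(\frac12,\frac12)$. Its binary-input capacity is therefore
$$\frac{\mathsf{snr}}2-\frac{\mathsf{snr}^{3/2}}{\sqrt6}+o(\mathsf{snr}^{3/2}).$$

## VI. Conclusions

We determined the leading capacity loss caused by memory in the peak-limited LTI-Poisson channel at low SNR, for short-tailed delays and for power law tails of index in $(0,1)$. The loss balances the smearing of transitions against the predictability of the output. Both effects reduce to functionals of a binary correlation function, and the triangle inequality suffices to optimize them.

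The results are asymptotic and give no error estimate at a fixed SNR. They do not cover networks, the boundary index $\beta=1$, or the logarithmic tail of planar diffusion.

## References

[1] H. Arjmandi, G. Aminian, A. Gohari, M. Nasiri Kenari and U. Mitra, "Capacity of diffusion based molecular communication networks over LTI-Poisson channels," arXiv:1410.3988.

[2] A. Gohari, M. Mirmohseni and M. Nasiri-Kenari, "Information theory of molecular communication: Directions and challenges," arXiv:1612.03360.

[3] N. Ahmadypour and A. Gohari, "Transmission of a bit over a discrete Poisson channel with memory," arXiv:2011.05931.

[4] Y. M. Kabanov, "The capacity of a channel of the Poisson type," *Theory Probab. Appl.*, vol. 23, 1978.

[5] M. H. A. Davis, "Capacity and cutoff rate for Poisson-type channels," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[6] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, Parts I and II," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

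[7] S. Shamai, "On the capacity of a direct-detection photon channel with intertransition-constrained binary input," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[8] S. Shamai and A. Lapidoth, "Bounds on the capacity of a spectrally constrained Poisson channel," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[9] M. Sinzger, M. Gehri and H. Koeppl, "Poisson channel with binary Markov input and average sojourn time constraint," *Proc. IEEE ISIT*, 2020.

[10] A. Lapidoth, J. H. Shapiro, V. Venkatesan and L. Wang, "The Poisson channel at low input powers," arXiv:0810.3564.

[11] L. Wang and G. W. Wornell, "A refined analysis of the Poisson channel in the high-photon-efficiency regime," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] J. B. Soriaga, H. D. Pfister and P. H. Siegel, "On the low-rate Shannon limit for binary intersymbol interference channels," *IEEE Trans. Commun.*, vol. 51, 2003.

[13] S. Shamai and I. Bar-David, "Upper bounds on capacity for a constrained Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

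[14] B. McMillan, "History of a problem," *J. Soc. Indust. Appl. Math.*, vol. 3, 1955.

[15] F. Topsøe, "An information theoretical identity and a problem involving capacity," *Studia Sci. Math. Hungar.*, vol. 2, 1967.

[16] V. V. Prelov and S. Verdú, "Second-order asymptotics of mutual information," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[17] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[18] G. Pólya, "Remarks on characteristic functions," *Proc. First Berkeley Symp. Math. Statist. Probab.*, 1949.

[19] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

## Appendix A: Proof of Lemma 1 and of (4)

Let $\mu(u)=-g''(u)=\mathsf A^2/(\lambda_0+\mathsf Au)$. At the maximizer $u$ of $g$, the number $\lambda_0+\mathsf Au$ is the geometric mean of $\lambda_0+\mathsf Ay$ over $y\in[0,1]$. This mean is at most $\lambda_0+\mathsf A/2$. It is at least $\lambda_0+\mathsf A/e$, because geometric means are superadditive. Part 1 follows.

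With $\varepsilon=\mathsf A^2/(\mathsf A+\lambda_0)$, we have $\varepsilon\le\mu(u)\le\varepsilon/u$. Comparing functions that vanish at $0$ and $1$ gives $\varepsilon u(1-u)/2\le g(u)\le\varepsilon u\log(1/u)$. This proves part 2.

The function $\mu$ decreases and $u\mu(u)$ is nondecreasing. Thus, for $u<1/2$,
$$0\le\sigma(u)-u\sigma'(u)=\int_0^uy\big(\mu(y)+\mu(1-y)\big)dy\le2u^2\mu(u),$$
$$\sigma'(u)\ge\int_u^{1/2}\mu(y)\,dy\ge u\mu(u)\log\frac1{2u}.$$
So $u\sigma'(u)/\sigma(u)\to1$ uniformly as $u\to0$. Integrating with respect to $\log u$ gives part 3.

In the short-tailed case, part 2 and $0<\tau_0<1$ give $W\asymp\rho$. Hence $T\asymp\rho^{-1/2}$, which implies (4).

In (3), the left side decreases in $T$ and the right side increases. For bounded $T$ they are of orders $\rho$ and $\rho^2$. So the solution exists for small $\rho$, is unique, and tends to infinity. Also $\rho T\le c_2h(cT^{-\beta})\to0$. $\blacksquare$

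## Appendix B: Proof of Lemma 2

In this proof, define $m,\rho,\kappa$ with $\vartheta$ in place of $\theta$. This changes each by a factor $1+o(1)$. Put
$$Z_i=\mathsf A(S_i-\vartheta)/m,\qquad K_{ij}=\mathbb EZ_iZ_j=\kappa r_{ij},\qquad\eta=L\rho.$$
Then $|Z_i|\le1/\vartheta$ and $mZ_i^2=O(\rho)$. Since $1+K_{ij}=\mathbb E(1+Z_i)(1+Z_j)\ge0$, all the $K_{ij}$ lie in a fixed interval $[-1,a]$ with $a\ge1$.

The density of $Y_{1:L}$ with respect to $Q=Q_\vartheta^L$ is
$$\ell(y)=\mathbb E_Z\prod_i(1+Z_i)^{y_i}e^{-mZ_i}.$$
We compute its moments using independent copies $Z^1,\dots,Z^k$ of $Z$, as is customary for $k=2$ in hypothesis testing [17]. The Poisson generating function gives
$$\mathbb E_Q\ell^k=\mathbb Ee^{V_k},\qquad V_k=m\sum_{i=1}^L\ \sum_{\mathcal I\subseteq\{1,\dots,k\},\,|\mathcal I|\ge2}\ \prod_{l\in\mathcal I}Z_i^l .$$
Here $\mathbb EV_k=0$ and $|V_k|=O_k(\eta)$. Products belonging to different sets $\mathcal I$ are orthogonal, so
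$$\mathbb EV_k^2=m^2\sum_{i,j}\big[(1+K_{ij})^k-1-kK_{ij}\big].$$
Therefore
$$\mathbb E_Q\big[\ell^k-1-k(\ell-1)\big]=\frac{m^2}2\sum_{i,j}\big[(1+K_{ij})^k-1-kK_{ij}\big]+O_k(\eta^3).$$
The polynomials $(1+x)^k-1-kx$, $k\ge2$, span the multiples of $x^2$. Hence, for every polynomial $q$,
$$\mathbb E_Q\big[(\ell-1)^2q(\ell-1)\big]=\frac{m^2}2\sum_{i,j}K_{ij}^2\,q(K_{ij})+O_q(\eta^3).\tag{8}$$

The function $\psi(x)/x^2$ is continuous and bounded on $[-1,\infty)$. Given $\delta>0$, choose a polynomial $q_0$ within $\delta$ of it on $[-1,3a]$, and set
$$q_\pm(x)=q_0(x)\pm\big(\delta+(x/2a)^{2n}\big).$$
For large $n$, we have $q_-\le\psi(x)/x^2\le q_+$ on $[-1,\infty)$, and $q_+-q_-\le4\delta$ on $[-1,a]$.

Now $D(P_{Y_{1:L}}\|Q)=\mathbb E_Q\psi(\ell-1)$ and $m^2\sum K_{ij}^2\le\eta^2$. Applying (8) to $q_\pm$ gives
$$\Big|D(P_{Y_{1:L}}\|Q)-\frac{m^2}2\sum_{i,j}\psi(K_{ij})\Big|\le2\delta\eta^2+O_\delta(\eta^3).$$
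Finally, $m^2\psi(\kappa r)=\rho^2\psi(\kappa r)/\kappa^2=\rho^2(\Psi(r)+o(1))$ uniformly for $|r|\le1$. As $\delta$ is arbitrary, the lemma follows. $\blacksquare$

## Appendix C: Proof of Lemma 3

**Upper bound.** Take codes of lengths $n\to\infty$, with rates tending to $C$ and vanishing error probability. Normalize a uniformly chosen codeword by $\mathsf A$, pad it with zeros, and move the origin to a uniform position in $\{1,\dots,n\}$. By compactness, a subsequence of these laws converges weakly on $[0,1]^{\mathbb Z}$. The limit $U$ is stationary and has mean $\vartheta\le\alpha/\mathsf A$. Each $S_i$ is a continuous function of $U$, because $\mathbf p$ is summable.

Fix $u\in(0,1)$. Divergence from a product law is superadditive over disjoint windows. The $n-L+1$ windows of length $L$ split into $L$ families of disjoint windows. Together with convexity, this gives
$$D(P_{Y_{1:n}}\|Q_u^n)\ge\frac{n-L+1}{L}\,D(\bar P_n\|Q_u^L),$$
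where $\bar P_n$ is the average law of an output window. Fano's inequality, (5), and lower semicontinuity of divergence now give
$$C\le g(u)+g'(u)(\vartheta-u)-\mathbb Eg(S_0)-\tfrac1LD(P_{Y_{1:L}}\|Q_u^L).$$
If $\vartheta\in\{0,1\}$, letting $u\to\vartheta$ gives $C=0$, which was excluded. So we may take $u=\vartheta$.

**Lower bound.** Let $I=I(U_{1:L};Y_{1:L})$ for the two-sided input. We first show that $C\ge I/L$.

Draw each codeword as $n$ independent blocks. The receiver draws an independent past input and adds the Poisson counts that this past would have produced. The pairs of input and output blocks then form a stationary ergodic sequence, being a shift-invariant function of i.i.d. variables.

The decoder sums the one-block information densities and compares the sum with $n(I-\delta)$. The transmitted codeword passes with probability tending to one, by the ergodic theorem. An independent codeword passes with probability at most $e^{-n(I-\delta)}$, by Markov's inequality.

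By the central limit theorem, a codeword meets the average constraint with probability at least $1/2-o(1)$. Conditioning every codeword on this event multiplies each of the two kinds of error probability by at most a constant. The receiver's randomness can then be fixed. Thus $C\ge I/L$.

Next, $I=I(S_{1:L};Y_{1:L})-I(S_{1:L};Y_{1:L}|U_{1:L})$. Using $\prod_iQ_{\bar S_i}$ as a reference law bounds the last term by $\sum_i[\mathbb Eg(\bar S_i)-\mathbb Eg(S_i)]$. Apply (5) with $\vartheta=\theta$ to the first term. $\blacksquare$

## Appendix D: Proof of Lemma 4

The left side of (1) minus the right side is negative at $r_0=0$ and positive at $r_0=1$. It is strictly increasing, because $\Psi''(r)=1/(1+\kappa_0r)$ is positive and nonincreasing on $[0,1]$. So $r_0$ exists and is unique.

Let $f=w-\Psi'(R^*)$. By construction, $f=0$ on $[x_0,\infty)$. On $(0,x_0]$ it is strictly convex, since $\Psi'$ is concave. Equation (1) says that
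$$\int_0^{x_0}xf(x)\,dx=0.\tag{9}$$
Hence $f$ takes a negative value, and so $f'(x_0-)>0=f'(x_0+)$. This means that the slope of $R^*$ increases at $x_0$. Both pieces of $R^*$ are convex and decreasing, so $R^*$ is convex and decreasing.

Now suppose that $\Phi(1-\Gamma)<\infty$. The graph of $\Psi$ lies above its tangent at every point of $[0,1]$. Using this and then (9),
$$\Phi(1-\Gamma)-\Phi(R^*)\ge\int_0^\infty f\cdot\big(\Gamma-(1-R^*)\big)\,dx=\int_0^{x_0}f\,\Gamma\,dx.$$

It remains to show that the last integral is nonnegative. Put $H(y)=\int_0^y(y-x)\Gamma(x)\,dx$. Integrating $\Gamma(x)\le\Gamma(z)+\Gamma(x-z)$ over $z\in[0,x]$ gives $x\Gamma(x)\le2H'(x)$. A second integration gives $yH'(y)\le3H(y)$. Thus $H(y)/y^3$ is nonincreasing.

Taylor's formula at $x_0$ reads
$$f(x)=\int_x^{x_0}f''(y)(y-x)\,dy-f'(x_0-)(x_0-x).$$
Since $f''\ge0$, Tonelli's theorem gives
$$\begin{aligned}\int_0^{x_0}f\,\Gamma\,dx&=\int_0^{x_0}f''(y)H(y)\,dy-f'(x_0-)H(x_0)\\&\ge\frac{H(x_0)}{x_0^3}\Big[\int_0^{x_0}f''(y)\,y^3dy-f'(x_0-)\,x_0^3\Big].\end{aligned}$$
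By the first line applied to $\Gamma(x)=6x$, the bracket equals $6\int_0^{x_0}xf(x)\,dx=0$. $\blacksquare$

## Appendix E: Achievability in Theorems 1 and 2

**The input.** We use the renewal form of Pólya's representation of a convex correlation function as a mixture of triangles [18]. Since $R^*$ is convex and decreases to zero,
$$\mathbb P(N>t)=\frac{R^*(t/T)-R^*((t+1)/T)}{1-R^*(1/T)},\qquad t=0,1,\dots\tag{10}$$
defines a positive integer variable with finite mean. In the short-tailed case, $N=T$.

Divide time into symbols by a stationary renewal process with durations distributed as $N$. Give the symbols independent Bernoulli$(\theta)$ values. Two slots at distance $t$ belong to the same symbol with probability $\mathbb E(N-t)_+/\mathbb EN=R^*(t/T)$. This is therefore their correlation coefficient.

Fix an integer $M\ge1$, put $L=\lfloor MT\rfloor$, and use $L$ consecutive slots of this process in Lemma 3(b).

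**The divergence.** Put $\epsilon_i=\mathbb E[1-R^*(J/T)]+\tau_{i-1}$. For $1\le i\le L$,
$$\mathbb E[S_i(1-U_i)]=\mathbb E[(1-S_i)U_i]\le v\epsilon_i,\tag{11}$$
and the same holds with $\bar S_i$ in place of $S_i$. The average of the $\epsilon_i$ tends to zero, and hence so does the average of $\mathbb E|S_i-U_i|$. Thus $|r_{ij}-R^*(|i-j|/T)|\to0$ on average over $i,j$. By (4) and Lemma 2,
$$\tfrac1LD(P_{Y_{1:L}}\|Q_\theta^L)\le\rho^2T\Big(\int_0^\infty\Psi(R^*(x))\,dx+o(1)\Big).\tag{12}$$

**Short tails.** Let $\omega(u)=\sigma(\min(u,1/2))$, a nondecreasing function. Concavity gives $|g(x)-g(y)|\le\omega(|x-y|)$. By Lemma 1, $\sum_j\omega(\tau_j)=O(\rho)$ and $\sum_{j\ge T}\omega(\tau_j)=o(\rho)$.

Condition on the symbol boundaries, regarding the first symbol as starting at slot $1$. Suppose that slot $i$ lies $j$ slots after the start of a symbol with value $B$. Then $|\bar S_i-B|\le\tau_j$. So the first two symbols contribute $O(\rho)$ to $\sum_i\mathbb Eg(\bar S_i)$.

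Every later symbol has a complete predecessor in the block. If the value of that predecessor is $B'$, then
$$|\bar S_i-(1-\tau_j)B-\tau_jB'|\le\tau_{j+T}.$$
Hence $\mathbb Eg(\bar S_i)\le v\sigma(\tau_j)+\omega(\tau_{j+T})$, and the symbol contributes at most $vW+o(\rho)$. There are at most $M$ such symbols, so
$$\frac1L\sum_i\mathbb Eg(\bar S_i)\le\frac{vW}T\big(1+O(1/M)+o(1)\big).$$
Here $vW/T\sim b\rho^2T$, and the integral in (12) equals $b$. Letting $M\to\infty$ gives $\limsup\,(C_0-C)/(\rho^2T)\le2b$.

**Power law tails.** Fix $\delta>0$ and put $u=\delta cT^{-\beta}$. For small $\rho$, concavity and Lemma 1(1) give
$$g(x)\le g(u)(1+x/u),\qquad g(1-x)\le g(1-u)(1+x/u),\qquad0\le x\le1 .$$
Use the first bound when $U_i=0$ and the second when $U_i=1$. With (11), this yields
$$\mathbb Eg(\bar S_i)\le\sigma(u)\,(1+v\epsilon_i/u).$$
By (3) and Lemma 1(3), $\sigma(u)\sim\delta\rho^2T/v$. Since $1-R^*(x)=O(\min(x,1))$, dominated convergence gives
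$$\frac1L\sum_i\epsilon_i\sim cT^{-\beta}\Big(\int_0^\infty w\,(1-R^*)\,dx+\frac{M^{-\beta}}{1-\beta}\Big).$$
Combining these estimates with (12),
$$\frac{C_0-C}{\rho^2T}\le\Phi(R^*)+\frac\delta v+\frac{M^{-\beta}}{1-\beta}+o(1).$$
Let $\delta\to0$ and $M\to\infty$. $\blacksquare$

## Appendix F: Converses of Theorems 1 and 2

By Appendix E and (4), $C_0-C\le O(\rho^2T)=o(\rho)$. In particular $C>0$ for small $\rho$. Take $U$ from Lemma 3(a) and put $\mathcal E=\mathbb Eg(S_0)$. For every $L$,
$$C_0-C\ge\big[g(\theta)-g(\vartheta)\big]+\mathcal E+\tfrac1LD(P_{Y_{1:L}}\|Q_\vartheta^L).\tag{13}$$
All three terms are nonnegative, and the first is at least $c_1\rho(\theta-\vartheta)^2$. Hence $\vartheta-\theta\to0$ and $\mathcal E=O(\rho^2T)$. Write $\bar v=\vartheta(1-\vartheta)$, so that $\bar v\sim v$.

**Step 1: Reduction to a binary process.** Let $\zeta$ be uniform on $[0,1]$ and independent of $U$. Put $B_i=\mathbf 1\{U_i>\zeta\}$ and $\tilde S=\mathbf p\star B$. Since $\mathbb E[\tilde S_0|U]=S_0$, Jensen's inequality gives $\mathbb Eg(\tilde S_0)\le\mathcal E$.

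Define $\gamma(t)=\mathbb P(B_0\ne B_t)/(2\bar v)$. This function is even and subadditive, and $1-\gamma$ is the correlation function of $B$. By stationarity, each of the events $(B_0,B_t)=(0,1)$ and $(B_0,B_t)=(1,0)$ has probability $\bar v\gamma(t)$. Lemma 1(2) gives
$$\mathcal E\ge c_1\rho\,\bar v\sum_{j,l}p_jp_l\,\gamma(j-l)\ge c_1\rho\,\bar v\,p_0\,\mathbb E\gamma(J).$$
Therefore
$$\mathbb E\gamma(J)=O(\rho T)=o(1).\tag{14}$$

Also $S_0\ge p_0U_0$ and $1-S_0\ge p_0(1-U_0)$. It follows that
$$\mathbb E|S_0-B_0|=\mathbb E\big[U_0(1-S_0)+(1-U_0)S_0\big]\le\tfrac2{p_0}\mathbb E[S_0(1-S_0)]=o(1).$$
So in Lemma 2, uniformly in $i$ and $j$,
$$r_{ij}=1-\gamma(i-j)+o(1).\tag{15}$$

**Step 2: The cost of switching for short tails.** Let $F_j=1-\tau_j$ and $F_{-1}=0$. For a binary sequence $z$, the partial sums $\sum_{l<j}p_lz_l$ are at most $F_{j-1}$. Since the increments of $g$ decrease,
$$g\Big(\sum_jp_jz_j\Big)\ge\sum_jz_j\big[g(F_j)-g(F_{j-1})\big]=\sum_jg(F_j)(z_j-z_{j+1}).$$
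This is the greedy bound for a submodular function [19]. The series converge absolutely.

Apply this with $z_j=B_{i-j}$ and sum over $1\le i\le t$. Do the same with $g(1-\cdot)$ and $1-B$. Writing $d_j=B_{t-j}-B_{-j}$, we obtain
$$\sum_{i=1}^tg(\tilde S_i)\ge\max\Big\{0,\ \sum_jg(1-\tau_j)\,d_j,\ -\sum_jg(\tau_j)\,d_j\Big\}.$$
Use the three bounds on the events $d_0=0$, $d_0=1$ and $d_0=-1$, respectively. We have
$$\mathbb E|d_j-d_0|\le4\bar v\min(\gamma(j),\gamma(t))\le4\bar v\min(j,t)\,\gamma(1).$$
Taking expectations therefore gives
$$t\,\mathcal E\ge\bar v\sum_j\sigma(\tau_j)\big[\gamma(t)-4\min(j,t)\,\gamma(1)\big].$$

The integer $1$ is a finite integer combination of points in the support of $\mathbf p$. Subadditivity, (14) and $T\asymp\rho^{-1/2}$ then give $\gamma(1)=O(1/T)$.

Fix $x>0$ and take $t=\lfloor xT\rfloor$. By Lemma 1(2) and dominated convergence, the subtracted sum is $o(\rho)$. Since $vW\sim b\rho^2T^2\asymp\rho$,
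$$\frac{\mathcal E}{\rho^2T}\ge b\,\frac{\gamma(\lfloor xT\rfloor)}x-o(1).\tag{16}$$

**Step 3: The cost of switching for power law tails.** Fix $\delta>0$ and let $k=\lfloor\delta T\rfloor$. Put
$$\xi=\sum_jp_j|B_{-j}-B_0|=|\tilde S_0-B_0|,\qquad\xi_k=\sum_{j>k}p_j|B_{-j}-B_0|\le\min(\xi,\tau_k).$$
Suppose that $\xi\le1/e$. If $B_0=0$, monotonicity and concavity give
$$g(\tilde S_0)\ge g(\xi_k)\ge g(\tau_k)\,\xi_k/\tau_k.$$
If $B_0=1$, they likewise give $g(\tilde S_0)\ge g(1-\tau_k)\,\xi_k/\tau_k$.

For both $a=0$ and $a=1$,
$$\mathbb E\big[(\xi_k/\tau_k)\mathbf 1\{B_0=a\}\big]=\bar v\,\mathbb E[\gamma(J)|J>k].$$
Markov's inequality gives $\mathbb P(\xi>1/e)\le2e\bar v\,\mathbb E\gamma(J)$. Hence
$$\mathcal E\ge\bar v\,\sigma(\tau_k)\big(\mathbb E[\gamma(J)|J>k]-2e\,\mathbb E\gamma(J)\big).$$
By (3), (14) and Lemma 1(3),
$$\frac{\mathcal E}{\rho^2T}\ge\delta^{-\beta}\,\mathbb E[\gamma(J)|J>k]-o(1).\tag{17}$$

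**Step 4: Compactness.** We claim that
$$\lim_{\delta\to0}\ \limsup\ \max_{0\le t\le\delta T}\gamma(t)=0.\tag{18}$$
For short tails, this follows from $\gamma(t)\le t\gamma(1)=O(t/T)$.

For power law tails, let $0\le t\le k$ and average $\gamma(t)\le\gamma(j)+\gamma(j+t)$ over $k<j\le2k$. This gives
$$\gamma(t)\le\frac2k\sum_{j=k+1}^{3k}\gamma(j)=O\big(\mathbb E[\gamma(J)|J>k]\big)=O(\delta^\beta)+o(1).$$
Here we used $\mathbb P(J=j|J>k)\asymp1/k$ for $k<j\le3k$, and then (17). This proves (18).

Since $|\gamma(t)-\gamma(t')|\le\gamma(t-t')$, (18) and the Arzelà–Ascoli argument apply. Every subsequence has a further subsequence along which $\gamma(\lfloor xT\rfloor)$ converges locally uniformly to a continuous subadditive $\Gamma:[0,\infty)\to[0,2]$. It suffices to prove the converses along such a subsequence.

**Step 5: Conclusion.** Take $L=\lfloor MT\rfloor$. Lemma 2 and (15) give
$$\frac{D(P_{Y_{1:L}}\|Q_\vartheta^L)}{L\,\rho^2T}\to\int_0^M\Big(1-\frac xM\Big)\Psi(1-\Gamma(x))\,dx.$$
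Letting $M\to\infty$ in (13), we get
$$\liminf\frac{C_0-C}{\rho^2T}\ge\liminf\frac{\mathcal E}{\rho^2T}+\int_0^\infty\Psi(1-\Gamma(x))\,dx.\tag{19}$$

For short tails, let $s=\sup_{x>0}\Gamma(x)/x$. By (16), the first term on the right is at least $bs$. The function $\Psi$ is nonnegative and increases on $[0,1]$, so the integral is at least $\int_0^{1/s}\Psi(1-sx)\,dx=b/s$. The sum is at least $2b$, which proves Theorem 1.

For power law tails, (17) and dominated convergence show that the first term is at least $\int_\delta^\infty w\,\Gamma\,dx$ for every $\delta>0$. So the right side of (19) is at least $\Phi(1-\Gamma)$. By Lemma 4 this is at least $\Phi(R^*)$, which proves Theorem 2. $\blacksquare$

## Appendix G: Proof of Theorem 3

Put $\rho=\mathsf{snr}$ and $U_i=(1+X_i)/2$. After adding a known offset, $Y_i$ has conditional law $Q_{S_i}$, where now $Q_s=\mathcal N(2\sqrt\rho\,s,1)$. Identity (5) holds with $g(u)=2\rho\,u(1-u)$. Thus $\theta=1/2$, $C_0=\rho/2$ and $v\sigma(u)=\rho\,u(1-u)$. This $g$ has the properties listed in Lemma 1. Lemma 3 holds with the same proof, the receiver adding the filtered past input in place of Poisson counts.

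For Lemma 2, take $Z_i=2\sqrt\rho\,(S_i-\vartheta)$, so that $K_{ij}=\mathbb EZ_iZ_j=(1+o(1))\rho\,r_{ij}$. Then $\mathbb E_Q\ell^k=\mathbb Ee^{V_k}$, with
$$V_k=\sum_i\sum_{l<l'}Z_i^lZ_i^{l'},\qquad\mathbb EV_k=0,\qquad\mathbb EV_k^2=\binom k2\sum_{i,j}K_{ij}^2,\qquad|V_k|=O_k(\eta).$$
The right side of (8) becomes $\frac12q(0)\sum K_{ij}^2+O_q(\eta^3)$. The same polynomials $q_\pm$ show that the divergence is $\frac14\sum K_{ij}^2+o(\eta^2)$. This is Lemma 2 with $\Psi(r)=r^2/2$.

Appendices E and F use the channel only through these lemmas. The first uses binary inputs, and the second allows all inputs in the interval. The constants are those computed in Corollary 1. $\blacksquare$
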